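# Exact Learning from Photon Counts: An Arithmetic Criterion for Self-Supervised Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** In transmission tomography the detector counts photons, while the image is linear in the logarithm of the mean count. Self-supervised training targets for this model are therefore biased. We determine when some method can overcome the bias and learn the optimal reconstruction as fast as training with ground truth. The answer depends on the arithmetic of the system matrix. For a fixed acquisition with a finite symmetry group, we describe two subspaces $V\subseteq U$ of linear image features. Features outside $U$ cannot be learned. On $U\setminus V$, the minimax excess risk from $n$ scans is $\exp(-\Theta(\log n/\log\log n))$, which is slower than every power of $n$. On $V$ it is $n^{-1+o(1)}$, as with ground truth, whenever the matrix has algebraic entries. Without symmetry, we characterize all real matrices whose whole sinogram can be learned at this rate. Linearly independent rays always give $V=\{0\}$, even when they are measured repeatedly. Measuring the supervision rays at two energies restores the supervised rate, at any positive dose and for arbitrary finite classes of equivariant networks.

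## 1 Introduction

Transmission tomography observes an image $x\in[0,1]^N$ through photon counts. Each ray $j$ in a finite set $J$ has a vector $a_j\in\mathbb R^N$ of path lengths and a dose $\lambda_j>0$. The counts are independent given $x$, with

$$Y_j\sim\operatorname{Poi}\bigl(\lambda_j e^{-\langle a_j,x\rangle}\bigr).\tag{1.1}$$

Let $A$ be the matrix with rows $a_j$. At deployment, only the counts $Y_I$ on a subset $I\subseteq J$ are available. For training, $n$ objects are scanned on $J=I\cup S$, where $S$ is a fixed supervision set. A ray acquired twice appears twice in $J$, and $J=I$ describes training from a single scan.

With ground-truth images, the conditional expectation of the image given $Y_I$ can be learned with excess risk $n^{-1+o(1)}$. We ask for which acquisitions the counts alone achieve this.

**Self-supervised reconstruction:** Many self-supervised methods rest on an unbiased estimate of the supervised loss [2]. For Poisson data, such estimates come from a second acquisition [3], from Hudson's identity [4], or from splitting the counts [5]; see also [6]. They apply when the target is the mean count. For that target Robbins' formula [7] gives a nearly parametric rate, which is known sharply in one dimension [8].

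In (1.1) the target is the natural parameter. Tweedie's formula [9] would require differentiating a function that is observed only at integers. In computed tomography (CT), one therefore uses approximate corrections of the logarithm [10, 11].

**Partial self-supervision from counts:** Walder, Haltmeier, Neumann, Gruber and Hwang [1] show that symmetry of the image distribution carries supervision from a fixed set $S$ to the whole sinogram. Their method, ELIPPS, is exact for unbiased targets. For (1.1), the model of their experiments, they bound the bias and suggest that a corrected target would eliminate it.

No such target exists (Remark 3.3). This leaves open whether other methods can make the bias vanish cheaply as $n$ grows. Their coverage condition does not settle that question.

To see what does, consider the Laplace transform $\mathbb E e^{-\langle\omega,X\rangle}$. The data reveal it at the points $\omega=\sum_jk_ja_j$, where the $k_j$ are nonnegative integers whose sum $K$ is small enough for $K$ photons to be observed together. The reconstruction requires its derivatives. For one pixel and one ray, up to $K$ photons provide $K+1$ points. Two rays whose lengths have an irrational ratio provide $\binom{K+2}{2}$ points in an interval of comparable length.

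**Main contributions:** We classify the learning rates in model (1.1). The lower bounds apply to all algorithms.

(i) Every linear feature of the image falls into one of three regimes, determined by an explicit arithmetic coverage condition (Theorem 2.9).

(ii) For an arbitrary real matrix and no symmetry, one Diophantine quantity $\beta(A)$ decides the rate for the measured sinogram. A polynomial rate is possible if and only if $\beta(A)<\infty$. The supervised rate is possible if and only if $\beta(A)=0$ (Theorem 2.10).

(iii) With two supervision energies, replacing the logarithm by a lookup table gives an oracle inequality at the supervised rate. Its constants do not depend on the image size (Corollary 2.11).

(iv) Linearly independent rays never allow a polynomial rate. For lattice directions, one redundant view can restore the supervised rate (Section 3).

For a single ray, the slow rate is within reach of established methods for Poisson mixtures and moment matching [12, 13]. To our knowledge, the fast regime and the classification are new. The main approximation step uses the idea of multi-coset sampling [14] to prove a norming inequality for polynomials, of a kind familiar from transcendence theory [15].

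## 2 Self-Supervised Learning from Counts

Throughout, $\mathbb N$ contains $0$, $|k|=\sum_jk_j$ for $k\in\mathbb N^J$, and $\ell_n=\log n/\log\log n$. Positive constants $c,C$ may change from line to line. They depend on the acquisition and the target, but not on $n$ or the image distribution.

### 2.1 Preliminaries

**Condition 2.1.**

- (A1) The image $X$ has an unknown law $P$ on $\Omega=[0,1]^N$. The counts follow (1.1), with $A$ and $\lambda$ known.
- (A2) $P$ is invariant under a known finite group $G$ of pixel permutations.
- (A3) For each $g\in G$ there is a coordinate permutation $T_g$ with $A_Ig=T_gA_I$ and $T_g\lambda_I=\lambda_I$. Moreover, $A_Ig\ne A_I$ for $g\neq\mathrm{Id}$.

The trivial group is allowed, and then (A2) and (A3) impose nothing. For $b\in\mathbb R^N$ put

$$f_b(y)=\mathbb E[\langle b,X\rangle\mid Y_I=y],\qquad R_n(b)=\inf_{\hat f}\sup_P\mathbb E\bigl(\hat f(Y_I)-f_b(Y_I)\bigr)^2 .$$

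Here $\hat f$ is computed from $n$ independent copies of $Y=(Y_j)_{j\in J}$ and evaluated on a fresh input. Thus $R_n(b)$ is the minimax excess mean squared error. Taking $b$ to be a pixel or a ray covers both image and sinogram reconstruction.

The function $\sqrt{R_n}$ is a seminorm. Since $(gX,T_gY_I)$ and $(X,Y_I)$ have the same law,

$$R_n(gb)=R_n(b).\tag{2.1}$$

**Definition 2.2 (Arithmetic coverage).** A matrix is *incommensurate* if its range contains no nonzero integer vector. A set $J'\subseteq J$ is *free* if $\operatorname{ran}(A_{J'})\cap\mathbb N^{J'}=\{0\}$. The empty set is free and unions of free sets are free, so there is a largest free set $J_*$. Put

$$V_*=\{w\in\mathbb R^N: A_{J_*}w\in\mathbb Z^{J_*}\}^\perp,\qquad V=\sum_{g\in G}gV_*,\qquad U=\operatorname{span}\{ga_j:g\in G,\ j\in J\}.$$

Then $V\subseteq U$. The space $U$ expresses coverage as in [1]. If $A$ is incommensurate, then $V=U$. To quantify incommensurability, set

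$$\eta(q)=\min_{m\in\mathbb Z^J,\ 0<\|m\|_\infty\le q}\operatorname{dist}_\infty(m,\operatorname{ran}A),\qquad \beta(A)=\limsup_{q\to\infty}\frac{\log\log(e/\eta(q))}{q\log q},$$

with $\beta(A)=\infty$ if $A$ is not incommensurate.

The condition $\beta=0$ excludes only doubly exponentially close approximations. It holds in the following two cases.

- *$A$ is incommensurate and has algebraic entries.* Liouville's inequality, applied to an algebraic basis of $\ker A^\top$, gives $\eta(q)\ge cq^{-C}$.
- *$|J|>N$ and $A$ lies outside a null set.* For Gaussian $A$, a random unit normal $h$ to its range is uniform on the sphere. Borel–Cantelli gives $|\langle h,m\rangle|\ge c\|m\|^{-|J|}$ for all integer $m\neq0$.

The next two lemmas give the properties of $V_*$ needed for the upper and lower bounds.

**Lemma 2.3 (Composite rays).** If $V_*\neq\{0\}$, there is a nonnegative integer matrix $E$ such that $EA_{J_*}$ is incommensurate and has row space $V_*$.

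*Proof.* Write $A_*=A_{J_*}$, and let $H$ be the span of the integer vectors in $\operatorname{ran}A_*$. If the rational subspace $H$ contained a nonzero nonnegative vector, it would contain an integer one, contradicting freeness. By Stiemke's theorem of the alternative, $H^\perp$ contains a strictly positive vector. Hence it has a basis of positive integer vectors, which we take as the rows of $E$.

Then $\ker(EA_*)=A_*^{-1}(H)=V_*^\perp$. Suppose that $EA_*w=m$ is an integer vector. Then $m=Ez$ for some rational $z$, and $A_*w-z\in H\subseteq\operatorname{ran}A_*$. So $z$ is a rational vector in $\operatorname{ran}A_*$. It follows that $z\in H$ and $m=0$. ∎

**Lemma 2.4 (Covering by hyperplanes).** For every $\omega_0\in\mathbb R^N$ there are finitely many pairs $(w,\sigma)\in\mathbb R^N\times\mathbb R$ such that every $\omega\in A^\top\mathbb N^J$ outside $\omega_0+V_*$ satisfies

$$0\ne\langle w,\omega-\omega_0\rangle\in\sigma+\mathbb Z$$

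for at least one pair.

*Proof.* We use induction on $|J|$. If $J$ is free, choose finitely many $w$ with $Aw\in\mathbb Z^J$ that span $V_*^\perp$, and take $\sigma=-\langle w,\omega_0\rangle$.

Otherwise, choose $w$ with $0\ne Aw\in\mathbb N^J$, and let $J_1=\{j:(Aw)_j=0\}$. Freeness gives $J_*\subseteq J_1$, so $J_1$ has the same space $V_*$.

The pair $(w,-\langle w,\omega_0\rangle)$ covers every $A^\top k$ with $\langle Aw,k\rangle\ne\langle w,\omega_0\rangle$. For the remaining $k$, the part $k'$ of $k$ supported outside $J_1$ takes only finitely many values. Apply the induction hypothesis to $J_1$ at each of the points $\omega_0-A^\top k'$. ∎

### 2.2 Learning through exponential sums

An *exponential sum of degree $K$* is a function

$$F(x)=\sum_{k\in\mathbb N^J,\ |k|\le K}c_ke^{-\langle k,Ax\rangle}.$$

Its *norm* is $\|c\|_1$, and its *error* is $\sup_\Omega|F(x)-\langle b,x\rangle|$. The following estimator is a variant of Robbins' estimator [7].

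**Lemma 2.5.** Suppose there is an exponential sum of degree $1\le K\le\log n$ with error at most $\varepsilon$. Then

$$R_n(b)\le3\varepsilon^2+\frac{1+\|c\|_1^2}{n}\,(C\log n)^{K+|I|}.$$

*Proof.* Let $\mu_j=\lambda_je^{-\langle a_j,X\rangle}$, and let $(Y)_k$ be the product of the falling factorials $(Y_j)_{k_j}$. The Poisson law satisfies

$$\mathbb E[(Y)_k\,h(Y)\mid X]=\mu^k\,\mathbb E[h(Y+k)\mid X].\tag{2.2}$$

Put $p(y)=\mathbb P(Y_I=y)$ and

$$W_y=\sum_kc_k\lambda^{-k}(Y)_k\mathbf 1\{Y_I=y+k_I\}.$$

By (2.2), $\mathbb EW_y=\mathbb E[F(X)\mathbf 1\{Y_I=y\}]$. Hence $|\mathbb EW_y-p(y)f_b(y)|\le\varepsilon p(y)$.

Let $|y|\le\log n$. Given $X$, the sum $|Y_{J\setminus I}|$ is independent of $Y_I$ and has $K$-th moment at most $(CK)^K$. Another application of (2.2) gives

$$\mathbb E\bigl[(Y)_k^2\mathbf 1\{Y_I=y+k_I\}\bigr]\le C^K\,\mathbb E\bigl[(|Y|+K)^K\mathbf 1\{Y_I=y\}\bigr]\le(C\log n)^Kp(y).$$

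Therefore $\mathbb EW_y^2\le\|c\|_1^2(C\log n)^Kp(y)$.

Let $\bar W_y$ and $\hat p(y)$ be the sample means corresponding to $\mathbb EW_y$ and $p(y)$. Define $\hat f(y)$ by clipping $\bar W_y/\hat p(y)$ to $[-\|b\|_1,\|b\|_1]$. Set $\hat f(y)=0$ if $\hat p(y)=0$ or $|y|>\log n$. For $|y|\le\log n$,

$$p\,|\hat f-f_b|\le|\bar W_y-\hat pf_b|+2\|b\|_1|\hat p-p|\le|\bar W_y-\mathbb EW_y|+\varepsilon p+3\|b\|_1|\hat p-p|.$$

Square, divide by $p$, take expectations, and sum over these at most $(1+\log n)^{|I|}$ values of $y$. The other values contribute at most $C\,\mathbb P(|Y_I|>\log n)\le C/n$. ∎

With ground truth, the same proof applied to $W_y=\langle b,X\rangle\mathbf 1\{Y_I=y\}$ gives the supervised bound $C(\log n)^{|I|}/n$.

For one ray, the power series of the logarithm gives error $e^{-cK}$ at degree $K$. The next lemma improves this to $e^{-cKq\log q}$ when the range of $A$ avoids the nonzero integer vectors of size at most $q$.

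**Lemma 2.6 (Fast approximation).** Let $A$ have rank $r\ge1$, and let $b$ lie in its row space. There is a constant $C$ with the following property. If $q\ge C$, $\eta(q)>0$, and $D\ge Cq^{r+1}\log(e/\eta(q))$ is an integer, then some exponential sum has

$$\text{degree}\le CD/q,\qquad\text{norm}\le C^D,\qquad\text{error}\le(C/q)^D.$$

*Proof.* Use $r$ independent rows as coordinates. We may then assume that $x$ ranges over a bounded subset of $\mathbb R^r$ and that the first $r$ rows of $A$ form the identity. The range of $A$ is unchanged.

*Step 1: an exact quadrature rule.* Put $q'=q/(1+\|A\|_{\infty\to\infty})\geq 1$. Let $m\in\mathbb Z^r$ with $0<\|m\|_\infty\le q'$. An integer vector nearest to $Am$ is nonzero and has size at most $q$. So some coordinate $(Am)_{j(m)}$ is at distance at least $\eta(q)$ from $\mathbb Z$. With $\zeta_m=e^{2\pi i(Am)_{j(m)}}$, define

$$\Pi(u)=\prod_{0<\|m\|_\infty\le q'}\frac{u_{j(m)}-\zeta_m}{1-\zeta_m}=\sum_{k\in\mathbb N^J}\Pi_ku^k .$$

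This polynomial has degree at most $(3q')^r$. Since $|1-\zeta_m|\ge4\eta(q)$,

$$\sum_k|\Pi_k|\le\eta(q)^{-(3q')^r}\le e^D.$$

Moreover, $\Pi(e^{2\pi iAm})$ equals $1$ for $m=0$ and vanishes for $0<\|m\|_\infty\le q'$.

Let $\Psi$ be continuous with $|\Psi(\omega)|\le \mathrm{const}\cdot\prod_i(1+|\omega_i|)^{-2}$. Suppose its Fourier transform $\mathcal F\Psi(\xi)=\int\Psi(\omega) e^{-2\pi i\langle\xi,\omega\rangle}d\omega$ is supported in $[-q',q']^r$. Poisson summation gives

$$\sum_k\Pi_k\sum_{l\in\mathbb Z^r}\Psi(A^\top k+l)=\sum_{m\in\mathbb Z^r}\mathcal F\Psi(m)\,\Pi(e^{2\pi iAm})=\int\Psi.\tag{2.3}$$

*Step 2: a norming set.* Put $\rho=D/q'$. The hypothesis on $D$ ensures that $\rho\ge1$, and that $|k|\le\rho$ and $\|A^\top k\|_\infty\le\rho$ whenever $\Pi_k\ne0$.

Let $\kappa\ge2$ be a constant to be chosen, and use the variable $s=\omega/\rho-2\kappa\mathbf 1$. Let $\mathcal N$ consist of the nodes $\omega=A^\top k+l$ with $\Pi_k\neq0$ and $\|s\|_\infty\le\kappa$. At these nodes,

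$$0\le l_i\le(3\kappa+1)\rho.\tag{2.4}$$

Let $p$ be a real polynomial of total degree at most $D$. Write $\|p\|$ for the sum of the absolute values of its coefficients in $s$. Apply (2.3) to

$$\Psi=p^2\prod_{i=1}^r\Bigl(\frac{\sin s_i}{s_i}\Bigr)^{4D}.$$

This function has the required decay, and its frequencies are at most $4D/(2\pi\rho)<q'$.

Expansion in Legendre polynomials gives $\int_{[-1,1]^r}p^2\,ds\ge C^{-D}\|p\|^2$. Consequently,

$$\int\Psi\,d\omega\ge\rho^rC_0^{-D}\|p\|^2,$$

with $C_0$ depending only on $r$.

For $\|s\|_\infty\ge1$ we have $\Psi\le\|p\|^2\|s\|_\infty^{-2D}$. Summing over dyadic shells, the nodes outside $\mathcal N$ contribute at most $Ce^D\rho^r\kappa^{r-2D}\|p\|^2$ to (2.3), where $C$ again depends only on $r$. We may assume $D\ge r$. For a sufficiently large $\kappa=\kappa(r)$, this contribution is at most half the lower bound.

The nodes in $\mathcal N$ contribute at most $e^D(3\kappa\rho)^r\max_{\mathcal N}p^2$. Hence

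$$\|p\|\le C^D\max_{\mathcal N}|p|.$$

*Step 3: differentiation.* The point $\omega=0$ corresponds to $s=-2\kappa\mathbf 1$. So the derivative of $p$ at $\omega=0$ in direction $b$ satisfies $|\partial_bp(0)|\le C^D\|p\|$. By Step 2 and the Hahn–Banach theorem, there are real weights with $\sum_{\mathcal N}|c_\omega|\le C^D$ such that

$$\sum_{\omega\in\mathcal N}c_\omega p(\omega)=-\partial_bp(0)\qquad\text{whenever }\deg p\le D.$$

By (2.4), $F(x)=\sum_{\mathcal N} c_\omega e^{-\langle\omega,x\rangle}$ is an exponential sum of degree at most $C\rho$.

Take for $p$ the Taylor polynomial of degree $D$ of $\omega\mapsto e^{-\langle\omega,x\rangle}$ at $0$. Then $-\partial_bp(0)=\langle b,x\rangle$. On $\mathcal N$, the Taylor remainder is at most

$$e^{C\rho}\,\frac{(C\rho)^{D+1}}{(D+1)!}\le(C/q)^D.$$

Multiplying by $\sum|c_\omega|$ proves the error bound. ∎

**Proposition 2.7.** Let $b$ lie in the row space of $A\ne0$, let $\beta(A)<\beta'<\infty$, and let $\theta>0$. For large $n$ there are exponential sums with

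$$\text{degree}\le C_1\beta'\theta\,\ell_n,\qquad\text{norm}\le n^{o(1)},\qquad\text{error}\le n^{-\theta+o(1)},$$

where $C_1$ does not depend on $\beta'$ or $\theta$.

*Proof.* Define $q$ by $\beta'q\log q=\frac12\log\log n$. Then $q\to\infty$, and $\log(e/\eta(q))\le\sqrt{\log n}$ for large $n$. Apply Lemma 2.6 with $D=\lceil\theta\log n/\log q\rceil$. ∎

### 2.3 Indistinguishable distributions

For a signed measure $\nu$, let $\|\nu\|$ be its total variation and put

$$\hat\nu(\omega)=\int e^{-\langle\omega,x\rangle}d\nu(x),\qquad \Delta_t=\max_{k\in\mathbb N^J,\ |k|\le t}|\hat\nu(A^\top k)|.$$

Let $x_c$ be the centre of $\Omega$, and let $\Lambda=\sum_j\lambda_j$.

**Lemma 2.8 (Two-point bound).** Fix $k_0\in\mathbb N^I$ and put $\omega_0=A_I^\top k_0$. There are constants $c,C$, independent of the doses outside $I$, with the following property. Let $\nu$ be a $G$-invariant signed measure on $\Omega$ of total mass zero, with $\|\nu\|\le1$ and

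$$\sum_{t\ge1}\frac{(C\Lambda)^t}{t!}\,\Delta_t^2\le\frac1n.\tag{2.5}$$

Then $\sqrt{R_n(b)}\ge c\,|\partial_b\hat\nu(\omega_0)|-C/\sqrt n$.

*Proof.* The laws $P_\pm=\nu_\pm+(1-\|\nu\|/2)\delta_{x_c}$ are invariant, differ by $\nu$, and dominate $\frac12\delta_{x_c}$. Let $Q_\pm$ be the corresponding laws of $Y$. With $u=e^{-Ax}$ and $u_c=e^{-Ax_c}$, summing the Poisson probabilities gives

$$\chi^2(Q_+\|Q_-)\le2\iint\exp\Bigl(\sum_j\lambda_j\frac{(u_j-u_{c,j})(u_j'-u_{c,j})}{u_{c,j}}\Bigr)d\nu\,d\nu=2\sum_k\frac{\lambda^k}{k!\,u_c^k}\Bigl(\int(u-u_c)^kd\nu\Bigr)^2 .$$

The last integral vanishes for $k=0$ and is at most $C^{|k|}\Delta_{|k|}$ in absolute value. So (2.5) implies $\chi^2\le1/n$. The $n$-fold product laws then have total variation distance at most $\frac12\sqrt{e-1}<\frac23$.

Let $\phi(y)=\lambda_I^{-k_0}(y)_{k_0}$ and $\vartheta_\pm=\mathbb E_\pm[\langle b,X\rangle\phi(Y_I)]$. By (2.2), $\vartheta_+-\vartheta_-=-\partial_b\hat\nu(\omega_0)$. By Le Cam's two-point inequality, every estimator of $\vartheta$ has mean absolute error at least $|\vartheta_+-\vartheta_-|/6$ under one of the two laws.

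Given a learner $\hat f$, clip it so that $|\hat f|\le\|b\|_1$, and set

$$\hat\vartheta=\sum_yQ_-(Y_I=y)\,\phi(y)\hat f(y).$$

The second moments of $\phi(Y_I)$ are bounded. By Cauchy–Schwarz, the mean absolute error of $\hat\vartheta$ under either law is at most $C$ times the square root of the excess risk, plus $C\sqrt{\chi^2}$. ∎

We shall also use the elementary bound

$$\sum_{t\ge K}\frac{z^t}{t!}\le\Bigl(\frac{ez}K\Bigr)^K\qquad(0\le z\le K).\tag{2.6}$$

### 2.4 Classification of learning rates

**Theorem 2.9 (Three regimes).** Suppose Condition 2.1 holds, and let $b\ne0$.

(a) If $b\notin U$, then $R_n(b)$ is bounded away from zero.

(b) If $b\in U\setminus V$, then for large $n$,

$$\exp\Bigl(-C\frac{\log n}{\log\log n}\Bigr)\le R_n(b)\le\exp\Bigl(-c\frac{\log n}{\log\log n}\Bigr).$$

(c) If $b\in V$, then $\log(1/R_n(b))/\ell_n\to\infty$. If in addition $A$ has algebraic entries, then

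$$R_n(b)=n^{-1+o(1)}.$$

In all cases $R_n(b)\ge c/n$, even for learners that observe the training images.

*Proof.* *Upper bounds.* By (2.1) and the seminorm property, it suffices to treat $b=a_j$ in (b) and $b\in V_*$ in (c).

For $b=a_j$, let $u=e^{-\langle a_j,x\rangle}$, and let $\bar u$ be its maximum on $\Omega$. Truncate the series

$$-\log u=-\log\bar u+\sum_{t\ge1}\frac{(1-u/\bar u)^t}t$$

at $K=\lfloor\ell_n/2\rfloor$. The error is at most $Ce^{-cK}$ and the norm is at most $C^K$. Lemma 2.5 gives $R_n(b)\le Ce^{-c\ell_n}+n^{-1/2+o(1)}$.

For $b\in V_*$, take $A'=EA_{J_*}$ from Lemma 2.3. Since $E$ is a nonnegative integer matrix, an exponential sum of degree $K$ for $A'$ is one of degree at most $CK$ for $A$.

Apply Lemma 2.6 to $A'$ with a fixed large $q$ and $D=\lfloor cq\ell_n\rfloor$. Choose $c$, independently of $q$, so that the degree for $A$ is at most $\ell_n/2$. Then

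$$R_n(b)\le3(C/q)^{2D}+n^{-1/2+o(1)}.$$

As $q$ is arbitrary, the first claim in (c) follows.

If $A$ has algebraic entries, so does $A'$, and hence $\beta(A')=0$. Proposition 2.7 with $\theta=1$ and Lemma 2.5 give $R_n(b)\le n^{-1+C\beta'+o(1)}$ for every $\beta'>0$.

*Lower bounds.* By (A3), for each $g\ne\mathrm{Id}$ the equation $gA_I^\top k=A_I^\top k$ defines a proper subspace. We can therefore fix $\omega_0=A_I^\top k_0$, with $k_0\in\mathbb N^I$, such that $g\omega_0\neq\omega_0$ for all $g\ne\mathrm{Id}$.

For $v$ with $\langle b,v\rangle\ne0$ and a small fixed $\delta>0$, put

$$\Phi(\omega)=e^{-\langle\omega,x_c\rangle}\bigl(1-e^{-\delta\langle v,\omega-\omega_0\rangle}\bigr)\prod_{g\ne\mathrm{Id}}\bigl(1-e^{-\delta\langle g\omega_0-\omega_0,\ \omega-g\omega_0\rangle}\bigr)^2 .$$

This is the transform of a signed measure supported within distance $O(\delta)$ of $x_c$. It has three properties:

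- it vanishes on $\omega_0+v^\perp$;
- it vanishes to second order at each $g\omega_0\neq\omega_0$;
- $\partial_b\Phi(\omega_0)\ne0$.

Consequently, for any smooth $\Theta$ with $\Theta(\omega_0)=1$, the invariant function

$$\omega\longmapsto\sum_{g\in G}(\Phi\Theta)(g\omega)\tag{2.7}$$

has derivative $\partial_b\Phi(\omega_0)$ at $\omega_0$ in direction $b$.

For (a), take $v\perp U$ and $\Theta=1$. Since $\omega_0\in U$, the function (2.7) vanishes on $U$. After normalization, it is the transform of a measure with all $\Delta_t=0$. Lemma 2.8 proves (a).

For (b), take $v\perp V$. Apply Lemma 2.4 at $\omega_0$ to each of the matrices with rows $(ga_j)_{j\in J}$, whose associated spaces are $gV_*\subseteq V$. Collect the resulting pairs $(w,\sigma)$. For an integer $K\ge1$, put $h=\delta/K$ and

$$\Theta(\omega)=\prod_{(w,\sigma)}\ \prod_{\substack{t\in\sigma+\mathbb Z\\0<|t|\le C_2K}}\frac{1-e^{-h(\langle w,\omega-\omega_0\rangle-t)}}{1-e^{ht}} .$$

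Then $\Theta(\omega_0)=1$. If $C_2$ is large enough, $\Phi\Theta$ vanishes at every point $gA^\top k$ with $|k|\le K$. Indeed, $\Phi$ vanishes at those in $\omega_0+V$, and $\Theta$ vanishes at the others.

Each factor of $\Theta$ is the transform of a measure on $\{0,hw\}$ with total variation at most $CK/|t|$. There are $O(K)$ factors. Their convolution is supported within distance $O(\delta)$ of $0$ and, by Stirling's formula, has total variation at most $C^K$.

For small $\delta$, normalizing (2.7) thus gives an invariant measure $\nu$ on $\Omega$ with

$$\|\nu\|\le1,\qquad\Delta_t=0\quad(0\le t\le K),\qquad|\partial_b\hat\nu(\omega_0)|\ge C^{-K}.\tag{2.8}$$

Also $\Delta_t\le C^t$ for all $t$. By (2.6), condition (2.5) holds for $K=\lceil2\ell_n\rceil$ and large $n$. Lemma 2.8 gives the lower bound in (b).

Finally, take $v=b$ and $\Theta=1$. The nonzero derivative of (2.7) shows that $f_b(y)\ne0$ for some invariant law $P_1$ and some $y$. Under $P_0=\delta_0$ we have $f_b=0$. Along $P_s=(1-s)P_0+sP_1$, the value $f_b(y)$ is therefore a nonconstant fractional linear function of $s$. Since $\chi^2(P_{1/2+h}\|P_{1/2})\le4h^2$, the two-point argument with $h=1/(2\sqrt n)$ gives the bound $c/n$, whether or not the images are observed. ∎

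In regime (b), reaching excess risk $\varepsilon$ takes $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ scans. With ground truth, $(1/\varepsilon)^{1+o(1)}$ suffice.

For the measured sinogram, the assumption of algebraic entries can be replaced by a necessary and sufficient condition.

**Theorem 2.10 (Arithmetic criterion).** Let $G$ be trivial. Let $A\ne0$ be any real matrix, with any input set $I\subseteq J$ and any positive doses. Define

$$\gamma=\liminf_{n\to\infty}\frac{-\log\max_jR_n(a_j)}{\log n}.$$

Then

$$\frac1{1+C\beta(A)}\le\gamma\le\frac1{1+\beta(A)/4}.$$

In particular, $\mathbb E[AX\mid Y_I]$ can be learned at a polynomial rate if and only if $\beta(A)<\infty$. It can be learned at the rate $n^{-1+o(1)}$ if and only if $\beta(A)=0$.

*Proof.* For $\beta(A)<\beta'<\infty$, Proposition 2.7 and Lemma 2.5 give

$$R_n(a_j)\le n^{-2\theta+o(1)}+n^{-1+C_1\beta'\theta+o(1)}.$$

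Taking $\theta=1/(2+C_1\beta')$ and letting $\beta'\downarrow\beta(A)$ proves the left inequality.

For $\beta(A)=0$, the right inequality is the bound $c/n$ of Theorem 2.9. Otherwise, fix $0<\beta''<\beta'<\beta(A)$. There are integer vectors $m$ with $q=\|m\|_\infty\to\infty$, and vectors $w$ with $\|w\|\le Cq$, such that

$$\|Aw-m\|_\infty\le\eta:=\exp(1-q^{\beta'q}).$$

If $A$ is not incommensurate, take multiples of an integer vector in its range.

Fix a small $\delta>0$, and put $K=\lceil q^{\beta''q}\rceil$, $D=qK$ and $h=\delta/(qD)$. Define $\nu$ by

$$\hat\nu(\omega)=e^{-\langle\omega,x_c\rangle}\prod_{i=-D}^{D}\frac{1-e^{-h(\langle w,\omega\rangle-i)}}3 .$$

This measure is supported in $\Omega$, has total mass zero, and satisfies $\|\nu\|\le1$. Choose $j$ with $|m_j|=q$. Then

$$|\partial_{a_j}\hat\nu(0)|\ge\frac{h(q-1)}3\Bigl(\frac h6\Bigr)^{2D}(D!)^2\ge C^{-D}q^{-2D}.\tag{2.9}$$

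Let $|k|\le t\le K$. The integer $\langle m,k\rangle$ lies in $[-D,D]$. At $\omega=A^\top k$, the factor with $i=\langle m,k\rangle$ is at most $\eta$ in absolute value, and the other factors of the product are at most $1$. Hence $\Delta_t\le C^t\eta$.

Now let $t>K$ and $|k|\le t$. Every exponent in the product is at most $3\delta t/D$ in absolute value. Using $|1-e^{-z}|\le|z|e^{|z|}$ and $(t/K)^K\le e^t$, we obtain

$$\Delta_t\le C^t(t/D)^{2D+1}\le q^{-2D}e^{Cqt}.$$

By (2.6), the left side of (2.5) is at most

$$C\eta^2+q^{-4D}(e^{Cq}/K)^K\le C^Dq^{-(4+\beta'')D}.$$

The term $\eta^2$ is absorbed because $D\log q=o(q^{\beta'q})$.

So Lemma 2.8 applies with $\omega_0=0$ and $n=\lfloor C^{-D}q^{(4+\beta'')D}\rfloor$. For large $q$, the right side of (2.9) dominates $n^{-1/2}$. It follows that $R_n(a_j)\ge n^{-4/(4+\beta'')-o(1)}$ along this sequence of sample sizes. Let $\beta''\uparrow\beta(A)$. ∎

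### 2.5 Summary of the method

The estimator of Lemma 2.5 tabulates all inputs. When supervision is acquired separately, the same approximation gives an ordinary regression loss.

We use the setting of [1]. Let $Z\in[0,R]^M$ be the full clean sinogram, and let $P_S$ be the coordinate projection onto $S$. Assume that $(Y_I,Z)$ is jointly invariant under a finite group of coordinate permutations $T_\ell$, and that $\sum_\ell T_\ell^\top P_ST_\ell$ is a positive multiple of the identity.

For an object made of one material, changing the photon energy multiplies all attenuation values by a factor $\alpha$. Measure each ray $s\in S$ at two energies:

$$Y_s'\sim\operatorname{Poi}(\lambda'e^{-Z_s}),\qquad Y_s''\sim\operatorname{Poi}(\lambda''e^{-\alpha Z_s}).$$

Given $Z$, these counts are independent of each other and of $Y_I$. Write $f^*(y)=\mathbb E[Z\mid Y_I=y]$ and

$$\mathcal E(f)=M^{-1}\,\mathbb E\|f(Y_I)-f^*(Y_I)\|_2^2.$$

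**Corollary 2.11 (Training with two energies).** Suppose $\beta((1,\alpha)^\top)=0$. This holds for almost every $\alpha$ and for every irrational algebraic $\alpha$. Then there are functions $\tau_n:\mathbb N^2\to\mathbb R$ with the following property. Let $\mathcal C$ be any finite class of equivariant maps into $[0,R]^M$, and let $\hat f\in\mathcal C$ minimize the sample mean of

$$\sum_{s\in S}\bigl(f_s(Y_I)-\tau_n(Y_s',Y_s'')\bigr)^2 .$$

For $0<\delta<1$, with probability at least $1-\delta$,

$$\mathcal E(\hat f)\le3\min_{f\in\mathcal C}\mathcal E(f)+n^{-1+o(1)}\log\frac{2|\mathcal C|}\delta .$$

The functions $\tau_n$ and the $o(1)$ term depend only on $\alpha,\lambda',\lambda''$ and $R$.

*Proof.* Apply Proposition 2.7 with $N=1$, $A=(R,\alpha R)^\top$, $b=R$ and $\theta=2$, letting $\beta'$ tend to zero slowly. This gives exponential sums approximating $z\in[0,R]$ with error $n^{-2+o(1)}$, norm $n^{o(1)}$ and degree $K=o(\ell_n)$. With $\lambda=(\lambda',\lambda'')$, set

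$$\tau_n(y)=\mathbf 1\{|y|\le4\log n\}\sum_kc_k\lambda^{-k}(y)_k .$$

Then $\|\tau_n\|_\infty\le\|c\|_1(C\log n)^K\le n^{o(1)}$.

By (2.2), the untruncated sum has the exponential sum as its conditional mean. Its conditional $L^2$ norm is at most $n^{o(1)}$, and truncation occurs with probability at most $Cn^{-4}$. Hence $|\mathbb E[\tau_n(Y_s',Y_s'')\mid Z]-Z_s|\le1/n$ for large $n$.

As in [1], invariance and coverage imply $|S|^{-1}\mathbb E\|P_S(f-f^*)(Y_I)\|_2^2=\mathcal E(f)$ for equivariant $f$. Let $\xi_f$ be the loss of $f$ minus that of $f^*$, divided by $|S|$. With $B=4(R+\|\tau_n\|_\infty)^2$,

$$|\mathbb E\xi_f-\mathcal E(f)|\le2R/n,\qquad|\xi_f|\le B,\qquad\mathbb E\xi_f^2\le B\,\mathcal E(f).$$

By Bernstein's inequality and a union bound, with probability at least $1-\delta$ the sample means satisfy

$$|\bar\xi_f-\mathcal E(f)|\le\tfrac12\mathcal E(f)+\frac{CB\log(2|\mathcal C|/\delta)+2R}n\qquad\text{for all }f\in\mathcal C.$$

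The claim follows from $\bar\xi_{\hat f}\le\bar\xi_f$. ∎

## 3 Application to Computed Tomography

### 3.1 Acquisition geometries

**Corollary 3.1 (Independent rays).** Suppose Condition 2.1 holds and the distinct rows of $A$ are linearly independent. Then $V=\{0\}$, so no nonzero linear feature can be learned at a polynomial rate.

*Proof.* The vector of ones lies in $\operatorname{ran}A$, so only the empty set is free. Apply Theorem 2.9. ∎

This covers every forward operator of full row rank, the situation that [1] expects for its discretization. The conclusion persists under full supervision and under any fixed number of repeated scans.

A second energy is not always necessary. Consider a ray through a rational point with integer direction $(p_1,p_2)$. It meets the unit pixels in lengths that are rational multiples of $\sqrt{p_1^2+p_2^2}$. Grouping the views by the square-free part of $p_1^2+p_2^2$ gives a matrix of the following form.

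**Corollary 3.2 (Redundant views).** Let $G$ be trivial. Let $A\neq0$ consist of blocks $\sqrt{d_v}\,B_v$, where the $B_v$ are rational and the $d_v$ are distinct square-free positive integers. Then $\mathbb E[AX\mid Y_I]$ can be learned at the rate $n^{-1+o(1)}$ if deleting any one block leaves the rank unchanged. Otherwise, no polynomial rate is possible.

*Proof.* By Theorem 2.10, it suffices to show that the rank condition is equivalent to incommensurability.

Assume the rank condition, and let $Aw=m$ be an integer vector. The numbers $d_v^{-1/2}$ are linearly independent over $\mathbb Q$. Fix $v$, and choose a $\mathbb Q$-linear map $\pi:\mathbb R\to\mathbb Q$ that sends $d_v^{-1/2}$ to $1$ and the others to $0$. Applying it entrywise gives $B_v\pi(w)=m_v$ and $B_{v'}\pi(w)=0$ for $v'\ne v$. The rank condition forces $m_v=0$.

Conversely, suppose that deleting block $v$ lowers the rank. Then some rational $w$ is annihilated by all blocks except $B_v$. A multiple of $w/\sqrt{d_v}$ has a nonzero integer sinogram. ∎

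### 3.2 The log transform and the dose

**Remark 3.3 (No unbiased target).** Let $A$ be nonnegative and $b\neq0$. No function $\tau$ of the counts has $\mathbb E[\tau\mid x]=\langle b,x\rangle$ on $\Omega$. For one ray this is classical, and the general argument is short.

Choose $x\in\Omega$ with $\langle b,x\rangle\ne0$. The series for $\mathbb E[\tau\mid sx]$ converges absolutely at $s=0$. It therefore defines a bounded holomorphic function on $\operatorname{Re}s>0$, which cannot agree with $s\langle b,x\rangle$ on $(0,1)$.

**Remark 3.4 (Increasing the dose).** In regime (b), let the doses outside $I$ grow with $n$, with $\Lambda=o(\log n)$. For each $\epsilon>0$, the measure in (2.8) with $K=\lceil\epsilon\log n\rceil$ satisfies (2.5) for large $n$. The risk therefore remains at least $n^{-o(1)}$.

A supervision dose of order $\log n$ removes the obstruction. For $Y\sim\operatorname{Poi}(\mu)$, the harmonic number $H_Y$ satisfies the classical identity

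$$\mathbb EH_Y=\gamma_E+\log\mu+\int_\mu^\infty e^{-t}\,\frac{dt}t,$$

where $\gamma_E$ is Euler's constant. The resulting target has bias at most $e^{-\mu}/\mu$.

### 3.3 Scope of the results

The results concern a fixed, known acquisition and the worst case over image distributions. Random and adaptive doses are not covered. Except in Corollary 2.11, the constants and $o(1)$ terms depend on the dimension.

By Remark 3.4, the obstruction matters numerically only when some rays receive few photons. At the doses used in [1], the harmonic target already has negligible bias.

The fast regime does not require a physical quantity to be exactly irrational. At a given sample size, Lemma 2.6 uses only integer vectors of size at most $q$, so a rational ratio with a large denominator serves as well. Moreover, $\tau_n$ is bounded by $n^{o(1)}$. A total variation error $\epsilon$ in the count model thus adds at most $\epsilon n^{o(1)}$ to its bias.

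## 4 Conclusion

For photon counts, coverage decides which image features can be learned, and the arithmetic of the rays decides how fast. Linearly independent rays leave a superpolynomial gap in sample complexity between self-supervised and supervised training. Incommensurate rays close this gap up to a factor $n^{o(1)}$, except when their range is doubly exponentially close to integer vectors. Such rays can come from the scan geometry or from a second energy on the supervision set.

It remains to determine the true size of the factor $n^{o(1)}$, and to treat polychromatic beams and objects made of several materials.
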